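# Parallel Projection onto Codeword Polytopes: A Dichotomy for Minor-Closed Classes of Linear Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The check update of an ADMM-based LP decoder is a Euclidean projection onto the polytope of one parity check, and it can be computed with low latency. In this paper, we ask which other codes have this property. For classes of linear codes over a fixed finite field that are closed under puncturing, shortening, and equivalence, the only obstruction is the accumulator, a chain of degree-three checks. If the class omits some accumulator, then exact projection onto the polytope of any of its codes of length n has an arithmetic network of polynomial size and depth O(log n), with constants depending on the class. For accumulators, exact projection is P-complete and requires depth Ω(√n) in arithmetic networks of any size, although ML decoding needs only logarithmic depth. These lower bounds use inputs of high precision.**

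## I. Introduction

Linear programming (LP) decoding [1] can be carried out by the alternating direction method of multipliers (ADMM), in which every check repeatedly projects a vector onto the convex hull of its local codewords [2]. For a single parity check, Zhang and Siegel [3] showed that a cut search finds the facet containing the projection. The search rounds each coordinate separately and then changes at most one decision, after which a single scalar determines the answer. Later work gave expected linear time [4], hardware implementations [5], and lower operation counts [6].

It is natural to ask how far this extends when the single check is replaced by a larger local code. Projection can be reduced to a sequence of linear optimizations, as in [7], and maximum-likelihood (ML) decoding is easy for codes of bounded treewidth [8]. Neither fact gives low latency. Parallel algorithms for block-structured linear programs [9] need a sparsity pattern that the parity inequalities of even one check lack.

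We answer the question for all minor-closed classes of codes, the setting in which Kashyap studied ML decoding [10]. The main step is a generalization of the cut search from bits to subcodes. Once a bounded number of scalars are known, all but a bounded number of the subcodes can find their parts of the projection independently. Combined with a structure theorem for matroids [11]–[13], this gives logarithmic depth whenever an accumulator is excluded. We then show that exact projection for the accumulator is inherently sequential, even though its Tanner graph has no cycle.

Several ideas come from elsewhere. Zero-sum subsequences are used as in Gomory's work on group polyhedra [14]. Our lower bound doubles a solution path at each step, as Mairal and Yu did for the Lasso [15], and it converts breakpoints into depth in the spirit of Mulmuley [16]. The encoding of a circuit by greedy subtraction follows the idea behind the P-completeness of list scheduling [17].

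Section II formulates the problem and states the result. Section III gives the projection algorithm, Section IV proves the lower bounds, and Section V concludes.

## II. Formulation of the Projection Problem

### A. Codeword Polytopes and Arithmetic Networks

Fix a finite field $\mathbb F_q$, and let $C\subseteq\mathbb F_q^E$ be a linear code of length $n=|E|\ge2$. Following [18], let $\iota$ map $0$ to the origin of $\mathbb R^{q-1}$ and the nonzero symbols to the unit vectors. Apply $\iota$ symbol by symbol, so that each coordinate of the code has a *block* of $q-1$ real entries. The *codeword polytope* is $\mathcal P(C)=\operatorname{conv}\iota(C)$, and $\Pi_C$ denotes Euclidean projection onto it. For a binary single parity-check code, $\mathcal P(C)$ is the check polytope of [3].

An *arithmetic network* is an acyclic circuit on real numbers. Its gates are $+,-,\times,\div$, and a selector that maps $(a,b,c)$ to $b$ if $a>0$ and to $c$ otherwise. It must never divide by zero. Its size is the number of gates, and its depth is the largest number of gates on a path. Like a hardware decoder, the network is built for a given code.

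Our lower bounds allow arbitrary real constants, while our construction uses only $0$ and $1$. The length of an unreduced fraction grows by at most a constant factor per level. Hence, on $L$-bit rational inputs, the construction also gives Boolean circuits of size $(nL)^{O(1)}$ and depth $O(\log^2(nL))$.

### B. Minor-Closed Classes

A class of codes is *minor-closed* if it is closed under puncturing, shortening, and equivalence, that is, permutation and nonzero scaling of coordinates.

*Definition 1:* For $k\ge1$, the *accumulator* $\mathcal A_k$ is the code of length $2k+1$ with coordinates $s_0,\dots,s_k,a_1,\dots,a_k$ and checks $s_j=s_{j-1}+a_j$.

ML decoding of $\mathcal A_k$ amounts to a min-plus product of $k$ matrices of size $q\times q$, so it has logarithmic depth.

*Theorem 1:* Let $\mathfrak C$ be a minor-closed class of linear codes over $\mathbb F_q$.

(a) If some accumulator is not in $\mathfrak C$, then for every $C\in\mathfrak C$ of length $n\ge2$, the map $\Pi_C$ is computed exactly by a network of size $n^{O(1)}$ and depth $O(\log n)$. The constants depend only on $q$ and $\mathfrak C$.

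(b) Otherwise, for every odd $n\ge3$, the class contains a code for which every network computing $\Pi_C$ has depth at least $\sqrt{n-1}-2$. Exact projection for these codes is P-complete, in the sense of Theorem 11.

Part (a) follows from Propositions 2 and 3 and Theorem 8. Part (b) follows from Theorems 10 and 11.

For $X\subseteq E$, let
$$\lambda(X)=\dim C|_X+\dim C|_{X^c}-\dim C .$$
The code has *branch-depth* at most $b$ [11] if there is a tree of radius at most $b$, with leaf set $E$ and at least one internal node, that has the following property. For every internal node, $\lambda(X)\le b$ whenever $X$ is the set of leaves in a union of components obtained by deleting that node.

*Proposition 2 (Cor. 1.3 in [13]; for $q=2$, Cor. 4.2 in [12]):* For every $q$ and $k$ there is $b$ such that every $\mathbb F_q$-representable matroid with no minor isomorphic to the cycle matroid of the fan with $k+1$ spokes has branch-depth at most $b$.

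Deletion and contraction in the matroid of a generator matrix are puncturing and shortening. In a code representing the fan, the spokes form an information set, and each remaining symbol is a combination of two consecutive spokes with nonzero coefficients. Successive scaling turns this code into $\mathcal A_k$. Thus a minor-closed class that omits an accumulator has bounded branch-depth.

## III. Projection in Logarithmic Depth

### A. Shallow Realizations

*Definition 2:* A *realization of order $r$* is a rooted tree of height at most $r$ with leaf set $E$, in which every internal node has at least two children, together with a constraint at each node. Let $G=\mathbb F_q^r$. Each node has a state $(t,g)\in G^2$, and siblings must share the same $t$.

- The constraint at a leaf $e$ involves its state and the symbol $c_e$.
- The constraint at an internal node involves its state, the common value $t'$ of its children, and the sum $g'$ of their $g$-values. At the root, it involves only $t'$ and $g'$.

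The realized code consists of the words for which some assignment of states satisfies all the constraints.

A single parity check is realized by a star, with $g=c_e$ at the leaves and $g'=0$ at the root. The product of a fixed code with a parity check of any length also has bounded order, although its dimension and redundancy can both grow. Related descriptions of bounded branch-depth appear in [11] and [19]. We prove the form that we need.

*Proposition 3:* A code of branch-depth at most $b$ has a realization of order $2b(b+4b^2)$.

*Proof:* Root the tree at an internal center and suppress nodes with one child. Let $E_w$ be the set of leaves below $w$, and call the leaf sets of its children the *parts* of $w$.

Fix an information set $B$, so that $C$ is defined by $c_e=\sum_{f\in B}A_{ef}c_f$ for $e\notin B$. Write $A[X,Y]$ for the submatrix with rows $X\setminus B$ and columns $Y\cap B$. Since $\dim C|_X=|X\cap B|+\operatorname{rank}A[X,X^c]$, we have
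$$\lambda(X)=\operatorname{rank}A[X,X^c]+\operatorname{rank}A[X^c,X].$$
Both ranks are therefore at most $b$ when $X$ is a union of parts of a node.

For each internal $w$, we construct a matrix $A_w$ of rank at most $\rho=b+4b^2$ that agrees with $A[E_w,E_w]$ wherever the row and column lie in different parts. Take a largest nonsingular submatrix $A[R,Q]$, with row set $R$ and column set $Q$ inside $E_w$, such that no part meets both $R$ and $Q$. Its size is at most $b$. Let $Z$ be the union of the parts that meet neither set. If a row $e$ and a column $f$ lie in different parts of $Z$, maximality gives
$$A_{ef}=A[e,Q]\,A[R,Q]^{-1}A[R,f].$$
Define $A_w$ by this formula on $Z\times Z$. For each of the at most $2b$ other parts $X$, copy the blocks $A[X,E_w\setminus X]$ and $A[Z,X]$. Set the remaining entries to zero. The rank is at most $b+2b\cdot2b=\rho$.

Let $A'_w$ be $A_w$ minus the restriction to $E_w$ of its parent's matrix, with nothing subtracted at the root. The sum of $(A'_w)_{ef}$ over the common ancestors $w$ of $e$ and $f$ telescopes to $A_{ef}$. Factor $(A'_w)_{ef}=\alpha_w(e)\cdot\beta_w(f)$, with vectors in $\mathbb F_q^{2\rho}$. The equations of $C$ become
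$$c_e=\sum_{w\text{ above }e}\alpha_w(e)\cdot p_w\quad(e\notin B),\qquad p_w=\sum_{f\in E_w\cap B}\beta_w(f)c_f. \tag{1}$$

At a node $x$, let $t$ list the vectors $p_w$ of its proper ancestors, and let $g$ list the contributions of $E_x$ to those vectors. Pad both lists with zeros to length $2\rho b$. Ignoring the padding, an internal node requires $t'=(t,p)$ and $g'=(g,p)$ for some $p$. A leaf requires that $g$ be its own contribution and, if $e\notin B$, that the first equation in (1) hold with the values listed in $t$. These constraints force the correct $g$-values from the leaves upward, and then the correct $t$-values from the root downward. They are therefore equivalent to (1). ∎

For the rest of this section, fix a realization of order $r$ and put $K=|G|$. Implied constants depend only on $q$ and $r$.

### B. Cut Search at a Node

For an input $\mathbf u$, the function
$$\tfrac12\|\mathbf y+\mathbf u\|^2-\min_{\mathbf c\in C}\langle\mathbf y,\iota(\mathbf c)\rangle \tag{2}$$
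has the unique minimizer $\mathbf y=\Pi_C(\mathbf u)-\mathbf u$. Indeed, its optimality condition says that $\mathbf u+\mathbf y$ minimizes $\langle\mathbf y,\cdot\rangle$ over $\mathcal P(C)$.

To keep all costs finite, allow each node constraint to be violated at a cost $\Lambda=\|\mathbf u\|_1+n+1$. Siblings must still share $t$. This leaves (2) unchanged on the open set $\|\mathbf y\|_1<\Lambda$, which contains the minimizer. By strict convexity, the minimizer stays the same.

Let $M_w(t,g;\mathbf y)$ be the least cost, including penalties, of the subtree at $w$ in state $(t,g)$. Here $\mathbf y$ is indexed by the blocks of $E_w$, and $M_w$ is concave in $\mathbf y$. If $w$ has children $1,\dots,N$, then
$$S(t,g;\mathbf y)=\min_{g_1+\dots+g_N=g}\ \sum_iM_i(t,g_i;\mathbf y_i), \tag{3}$$
$$M_w(t,g;\mathbf y)=\min_{t',g'}\big[\kappa_w(t,g,t',g')+S(t',g';\mathbf y)\big], \tag{4}$$
where $\kappa_w\in\{0,\Lambda\}$ is the penalty at $w$.

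A *parameter* is a pair $z=(\pi,m)$ with $\pi\in\mathbb R_{\ge0}^{G^2}$ and $m\in\mathbb R^{G^3}$. The *local problem* at $w$ is to minimize
$$\Phi_w(\mathbf y;z)=\tfrac12\|\mathbf y+\mathbf u_w\|^2-\sum_{t,g}\pi(t,g)\min_{g'}\big[M_w(t,g';\mathbf y)+m(t,g,g')\big]. \tag{5}$$
Denote its unique minimizer by $\mathbf y_w(z)$. At the root, the parameter $z_0$ consisting of a unit mass $\pi$ and $m=0$ gives the penalized form of (2).

Given $\omega\in\mathbb R_{\ge0}^{G^2}$, $\varphi\in\mathbb R^{G^2}$, and a *shift* $h:G\to G$, let $z(\omega,\varphi,h)$ be the parameter
$$\pi=\omega,\qquad m(t,g,g')=-\varphi\big(t,g'-h(t)\big).$$
For a child $i$, put $\Psi_i(\mathbf y_i,h)=\Phi_i(\mathbf y_i;z(\omega,\varphi,h))$. For a binary check, $\varphi$ plays the role of the scalar $\nu^*$ in [3], and minimizing over $h$ plays the role of rounding a coordinate.

We use the following consequence of the pigeonhole principle for partial sums.

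**(Z)** Any sequence of $|H|$ elements of a finite abelian group $H$ has a nonempty subsequence with sum zero.

*Theorem 4:* Let $w$ be an internal node, let $z$ be a parameter, and let $\mathbf y^*=\mathbf y_w(z)$.

(i) For every child $i$, we have $\mathbf y_i^*=\mathbf y_i(z_i)$ for some parameter $z_i$.

(ii) There are $\omega$ and $\varphi$ such that, for any choice of minimizers $(\mathbf y_i^0,h_i^0)$ of the functions $\Psi_i$, we have $\mathbf y_i^*=\mathbf y_i^0$ for all but at most $K_0=K^3+K^K$ children.

*Proof:* By (4), $\Phi_w(\cdot\,;z)$ is a maximum of finitely many convex functions, each equal up to a constant to
$$F_\omega(\mathbf y)=\tfrac12\|\mathbf y+\mathbf u_w\|^2-\sum_{t,g}\omega(t,g)S(t,g;\mathbf y)$$
for some $\omega\ge0$. A minimizer of such a maximum also minimizes some convex combination of the functions. Hence we can fix $\omega\ge0$ for which $\mathbf y^*$ is the unique minimizer of $F_\omega$. Freezing all children other than $i$ in (3) puts $F_\omega$, up to a constant, in the form (5) at $i$. This proves (i).

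For (ii), we may assume $N>K^3$. Let $h_i(t)$ minimize $M_i(t,\cdot\,;\mathbf y_i^*)$, with minimum $M_i^*(t)$, and put
$$\Delta_i(t,e)=M_i(t,h_i(t)+e;\mathbf y_i^*)-M_i^*(t)\ge0 .$$
For each $(t,e)\in G^2$, mark $K$ children with the smallest values of $\Delta_i(t,e)$. Let $J$ be the set of marked children and $U$ its complement, so that $|J|\le K^3$. Define
$$\varphi(t,e)=\min_{i\in U}\Delta_i(t,e),\qquad L_i(t;\mathbf y_i,h)=\min_e\big[M_i(t,h(t)+e;\mathbf y_i)-\varphi(t,e)\big].$$
Then $\Psi_i=\frac12\|\mathbf y_i+\mathbf u_i\|^2-\sum_{t,g}\omega(t,g)L_i(t;\mathbf y_i,h)$, and $L_i(t;\mathbf y_i^*,h_i)=M_i^*(t)$ for $i\in U$.

Let $\mathbf y$ agree with $\mathbf y^*$ on $J$. Let $h'_i$ be shifts with $h'_i=h_i$ on $J$ and $\sum_ih'_i=\sum_ih_i$. We claim that
$$S(t,g;\mathbf y)-S(t,g;\mathbf y^*)\ge\sum_{i\in U}\big[L_i(t;\mathbf y_i,h_i')-M_i^*(t)\big]. \tag{6}$$

Write an optimal tuple for $S(t,g;\mathbf y)$ as $g_i=h_i'(t)+e_i$. Then
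$$S(t,g;\mathbf y)\ge\sum_{i\in J}M_i^*(t)+\sum_{i\in U}L_i(t;\mathbf y_i,h'_i)+\Gamma,$$
where $\Gamma=\sum_{i\in J}\Delta_i(t,e_i)+\sum_{i\in U}\varphi(t,e_i)$. Using (Z), replace zero-sum subsequences of the $e_i$ by zeros until fewer than $K$ of them are nonzero. Next, move each nonzero $e_i$ with $i\in U$ to a child that was marked for $(t,e_i)$ and currently carries zero. Such a child exists because $K$ were marked. Neither operation increases $\Gamma$ or changes $\sum_ie_i$.

The resulting $e_i$ are supported on $J$, and the tuple $(h_i(t)+e_i)_i$ has sum $g$. Therefore $S(t,g;\mathbf y^*)\le\sum_iM_i^*(t)+\Gamma$, which proves (6). Multiplying (6) by $\omega(t,g)$ and summing gives
$$F_\omega(\mathbf y)-F_\omega(\mathbf y^*)\le\sum_{i\in U}\big[\Psi_i(\mathbf y_i,h_i')-\Psi_i(\mathbf y_i^*,h_i)\big]. \tag{7}$$

Suppose that $\mathbf y_i^0\ne\mathbf y_i^*$ for $K^K$ children in $U$. By (Z) in the group of shifts, a nonempty subset of them satisfies $\sum(h_i^0-h_i)=0$. Use $(\mathbf y_i^0,h_i^0)$ on this subset and $(\mathbf y_i^*,h_i)$ elsewhere. The right side of (7) is then nonpositive while $\mathbf y\ne\mathbf y^*$, contradicting uniqueness. ∎

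### C. The Projection Algorithm

We do not know $\omega$ and $\varphi$ in advance. However, they range over a space of bounded dimension, which will let us enumerate their effects.

Call a computation *fast* if it has a network of size $n^{O(1)}$ and depth $O(\log n)$. Adding polynomially many terms, in $\mathbb R$ or in $G$, is fast. So is selecting a record with the least key, and so is linear algebra of bounded size. We may run polynomially many fast computations in parallel, or a bounded number in series. Below, functions are stored by their coefficients, all lists have lengths fixed in advance, and $D$ is bounded.

*Proposition 5:* Given $n^{O(1)}$ polynomials of degree at most two on $\mathbb R^D$, we can compute fast a list of vectors such that, at every point, the values of the polynomials are ordered like the entries of some listed vector, including ties.

*Proof:* Treat the $D'$ monomials, including the constant monomial, as independent variables, so that the polynomials become linear forms. Take their pairwise differences and the coordinate forms as test forms.

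For a point $x\neq0$, consider the cone on which each test form either vanishes or has the same sign as at $x$. This cone is pointed, so $x$ is a positive combination of generators of at most $D'$ extreme rays. The sum of any generators of these rays has the same signs as $x$. Each extreme ray lies in the kernel of $D'-1$ independent test forms, and so is generated by plus or minus their vector of cofactors. It suffices to evaluate the original forms at all sums of at most $D'$ such vectors. ∎

We refer to the listed vectors as *orders*.

*Proposition 6:* Given an affine map $Y$ on $\mathbb R^D$, we can compute fast, for each $(t,g)$, a list of affine functions whose minimum is $M_w(t,g;Y(\xi))$.

*Proof:* A leaf needs $q$ functions. At an internal node, obtain the children's lists by induction and apply Proposition 5 to all their members. Each order selects a least function $f_{i,t,g}$ from each list. It also selects an element $h_i(t)$ for which $f_{i,t,h_i(t)}$ is least.

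At any point with this order, some optimal tuple in (3) differs from $(h_i(t))_i$ in fewer than $K$ places, because a zero-sum subsequence of the differences can be reset without increasing the cost. So list
$$\kappa_w\Big(t,g,t',\sum_ig_i\Big)+\sum_if_{i,t',g_i}$$
for every order, every $t'$, and every tuple differing from $(h_i(t'))_i$ in fewer than $K$ places. Each listed function is everywhere at least $M_w(t,g;Y(\xi))$, and at every point one of them attains it. ∎

A *candidate list* for $w$ is a list $\mathcal L_w$ of affine maps such that, for every parameter $z$, some $\ell\in\mathcal L_w$ satisfies $\ell(z)=\mathbf y_w(z)$.

*Proposition 7:* Given $n^{O(1)}$ affine maps on $\mathbb R^D$ whose images together contain every $\mathbf y_w(z)$, we can compute a candidate list for $w$ fast.

*Proof:* For each given map $Y$, apply Proposition 6 and consider the following program in $(\xi,\sigma)$:
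$$\begin{aligned}\text{minimize}\quad&\tfrac12\|Y(\xi)+\mathbf u_w\|^2-\sum_{t,g}\pi(t,g)\sigma(t,g)\\ \text{subject to}\quad&\sigma(t,g)\le f(\xi)+m(t,g,g'),\end{aligned}$$
with one constraint for each $t,g,g'$ and each $f$ listed for $(t,g')$. If $\mathbf y_w(z)=Y(\xi^*)$, then $\xi^*$, together with the largest feasible $\sigma$, is optimal.

Choose a maximal linearly independent set of constraints active at this point. It has at most $D+K^2$ members. The affine space on which they are tight is feasible near the point, so the point minimizes the convex objective on that whole space. The Lagrange equations there form a linear system of bounded size. Its matrix is independent of $z$, and its right side is affine in $z$. By strict convexity in $Y(\xi)$, every solution has $Y(\xi)=\mathbf y_w(z)$.

Applying a generalized inverse of the matrix gives an affine map $z\mapsto\xi(z)$ that yields a solution whenever one exists. List $Y(\xi(z))$ for every $Y$ and every set of at most $D+K^2$ constraints. ∎

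---

**Algorithm 1** Projection from a realization of bounded order

**Input:** vector $\mathbf u$. **Output:** $\Pi_C(\mathbf u)$.

1. At each leaf, compute a candidate list by applying Proposition 7 to the identity map.
2. For the internal nodes $w$, level by level toward the root:
   - (a) Put $\zeta=(\omega,\varphi)$. For each child $i$, shift $h$, and $\ell\in\mathcal L_i$, form the affine map $\eta(\zeta)=\ell(z(\omega,\varphi,h))$. Express $\Psi_i(\eta(\zeta),h)$ as a maximum of quadratics in $\zeta$.
   - (b) Apply Proposition 5 to all these quadratics. For each order and each child $i$, let $\eta_i$ come from a pair $(h,\ell)$ with the least maximum.
   - (c) For each order, each set $I$ of at most $K_0$ children, and each choice of $\ell_i\in\mathcal L_i$ for $i\in I$, form an affine map of $(\zeta,(z_i)_{i\in I})$. Its $i$th part is $\ell_i(z_i)$ if $i\in I$, and $\eta_i(\zeta)$ otherwise.
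   - (d) Compute $\mathcal L_w$ from these maps by Proposition 7.
3. At the root, choose the candidate $\mathbf y=\ell(z_0)$ with the least value of (5). Return $\mathbf u+\mathbf y$.

---

*Theorem 8:* For fixed $q$ and $r$, and any code with a realization of order $r$, Algorithm 1 computes $\Pi_C$ by a network of size $n^{O(1)}$ and depth $O(\log n)$.

*Proof:* By Proposition 6, each of the $K^2$ minima in $\Psi_i(\eta(\zeta),h)$ is a minimum of polynomially many affine functions of $\zeta$. For $\omega\ge0$, choosing one function from each minimum gives the polynomially many quadratics required in Step 2(a).

Fix $z$, and take $\zeta$ from Theorem 4. For every shift $h$, the minimizer of $\Psi_i(\cdot,h)$ is given by some member of $\mathcal L_i$. Hence the order realized at $\zeta$ selects, in Step 2(b), a minimizer of $\Psi_i$ for every $i$. By Theorem 4(ii), these agree with $\mathbf y_w(z)$ outside a set of at most $K_0$ children. Theorem 4(i) covers the remaining children. Thus $\mathbf y_w(z)$ lies in the image of a map from Step 2(c), and Step 2(d) produces a candidate list. Step 3, which evaluates (5) by Proposition 6 with a constant map, then selects the minimizer of (2).

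All the maps have domains of bounded dimension, so every step is fast. There are at most $r$ levels of internal nodes. ∎

## IV. Projection onto the Accumulator Polytope

### A. A Family of Exact Projections

For $\mathbf x\in\mathbb R^n$, let $\tilde{\mathbf x}$ divide each entry equally among the $q-1$ positions of its block. For binary codes, $\tilde{\mathbf x}=\mathbf x$. We use the names $s_j,a_j$ of the coordinates also for the entries of $\mathbf x$.

*Proposition 9:* Let $v_0=0$ and $v_1,\dots,v_k\ge0$, let $\varepsilon_j\in\{\pm1\}$, and let $\mu_0=s_0\ge0$. Define
$$\begin{aligned}a_j&=v_j+\varepsilon_j\mu_{j-1},\\ s_j&=v_j+\varepsilon_j(\mu_{j-1}+s_{j-1}),\\ \mu_j&=2v_j+\varepsilon_j(2\mu_{j-1}+s_{j-1}),\end{aligned}\tag{8}$$
and suppose that
$$\mu_{j-1}+s_{j-1}\le v_j\quad\text{whenever }\varepsilon_j=-1. \tag{9}$$
Let $u(a_j)=v_j$, let $u(s_j)=-v_j$ for $j<k$, and let $u(s_k)=\mu_k-v_k$. Then $\Pi_{\mathcal A_k}(\delta\tilde{\mathbf u})=\delta\tilde{\mathbf x}$ for every $\delta>0$ with $\delta\|\mathbf x\|_\infty\le1$.

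*Proof:* By (9) and induction, all the numbers in (8) are nonnegative. Moreover,
$$s_j-a_j=\varepsilon_js_{j-1}. \tag{10}$$
Thus one entry of $\delta(s_{j-1},a_j,s_j)$ is the sum of the other two, and the triple is the mean of a distribution on $\{000,110,101,011\}$. Joining these distributions into a Markov chain gives a random binary accumulator word with mean $\delta\mathbf x$. Multiply its $s$-bits by one independent uniform element of $\mathbb F_q\setminus\{0\}$, and take successive differences as the $a$-symbols. The resulting word of $\mathcal A_k$ has mean embedding $\delta\tilde{\mathbf x}$, so this point lies in the polytope.

Let $\mathbf n_j=\varepsilon_j(\mathbf e_{s_j}-\mathbf e_{a_j})-\mathbf e_{s_{j-1}}$, where $\mathbf e$ denotes a unit vector. No satisfied check has exactly one nonzero symbol, so $\langle\tilde{\mathbf n}_j,\cdot\rangle\le0$ on the polytope. By (10), equality holds at $\delta\tilde{\mathbf x}$. Comparing coordinates in (8) gives $\mathbf u-\mathbf x=\sum_j\mu_{j-1}\mathbf n_j$. The multipliers are nonnegative, so this is the optimality condition for the projection. ∎

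### B. A Lower Bound on Depth

*Theorem 10:* Every network computing $\Pi_{\mathcal A_k}$ has depth at least $\sqrt{2k}-2$. If it multiplies and divides only by constants, its depth is at least $k/2$.

*Proof:* Take $v_j=6^j$ for $j\ge1$, $s_0\in(0,1)$, and $\delta=6^{-k-1}$. For every sign vector $\varepsilon$, we have $\mu_{j-1}+s_{j-1}<v_j$. This holds for $j=1$, and (8) then gives $\mu_j+s_j<6v_j$. Hence Proposition 9 applies, and every $s_j$ is positive. All the resulting inputs lie on one line, parametrized by $\tau=\mu_k$.

For fixed $\varepsilon$, the derivative of $(\mu_k,s_k)^T$ with respect to $s_0$ is $\pm\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)^k(1,1)^T$. So $\tau$ sweeps an open interval $I_\varepsilon$, on which an output in the block of $s_0$ is a nonconstant affine function of $\tau$. It takes the value $\delta/(2q-2)$ at the midpoint. By (10), the projection determines $\varepsilon$, so the $2^k$ intervals are disjoint. The $2^k$ affine functions are therefore distinct, and any description of this output as a piecewise rational function needs at least $2^k$ pieces.

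On the line, a gate of depth $j$ computes a piecewise rational function whose numerators and denominators have degree at most $2^j$. Let $p_j$ be the largest number of open intervals needed by a gate of depth at most $j$, so that $p_0=1$. A gate inherits the breakpoints of at most three inputs. A selector adds at most $2^j$ breakpoints in each piece of its control input. Hence
$$p_{j+1}\le(3+2^j)p_j\le2^{j+2}p_j .$$
Depth $d$ thus requires $d(d+3)/2\ge k$, which gives the first bound. In the restricted case all pieces are affine, so $p_{j+1}\le4p_j$. ∎

### C. P-Completeness

Theorem 10 does not cover algorithms that operate on the bits of the input. The next result addresses them.

*Theorem 11:* For fixed $q$, the following problem is P-complete under NC reductions. Given a rational input for $\Pi_{\mathcal A_k}$, decide whether the entries of its projection have a larger sum in the block of $a_1$ than in the block of $s_1$.

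*Proof:* The polytope is a linear image of the flow polytope of a $q$-state trellis. The projection is therefore a convex quadratic program of size $O(k)$, and the problem is in P [20].

We reduce from the evaluation of NAND circuits [21]. Write the gate values as $b_1,\dots,b_m\in\{\pm1\}$, with $+1$ for true, and let gate $m$ copy the output gate $m-1$. Then $b_i=\operatorname{sign}N_i$, where
$$N_i=\beta_i+\sum_{l<i}w_{il}b_l$$
is $\pm1$ for a constant gate, $1-b_l-b_{l'}$ for a NAND gate, and $b_{m-1}$ for the last gate. In every case $N_i\in\{-1,1,3\}$, $|w_{il}|\le2$, and $|\beta_i|+\sum_l|w_{il}|\le3$.

*Step 1: greedy subtraction.* Put $U_i=32^{m+1-i}$ and
$$R_0=1+\sum_i\beta_iU_i,\qquad c_{2i-1}=2U_i-\sum_{l>i}w_{li}U_l,\qquad c_{2i}=U_i .$$
Define $R_p=R_{p-1}-\operatorname{sign}(R_{p-1})c_p$ for $1\le p\le2m$. We claim that
$$R_{2i-2}=1+\sum_{l\ge i}\Big(\beta_l+\sum_{l'<i}w_{ll'}b_{l'}\Big)U_l .$$
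This holds for $i=1$. Its leading term is $N_iU_i$, and the other terms total less than $3U_i/31<0.1U_i$ in absolute value. Its sign is therefore $b_i$. The next subtraction adds $w_{li}b_i$ to each later coefficient and changes the leading coefficient to $N_i-2b_i=\pm1$. The same bound holds for the other terms, so the following subtraction removes the leading term. This proves the claim.

Since $0<c_{2i-1}<2.1U_i$, we also have $|R_{p-1}|\ge0.4c_p$ for every $p$. At the end, $R_{2m-1}=1-b_mU_m$ and $R_{2m}=1$.

Reverse the indices by setting $D_j=|R_{2m-j}|$ and $c'_j=c_{2m+1-j}$. Then $D_0=1$ and
$$D_j=c'_j+\varepsilon_jD_{j-1} \tag{11}$$
for suitable signs $\varepsilon_j$, with $\varepsilon_1=-b_m$. Whenever $\varepsilon_j=-1$, we have $D_{j-1}\le0.6c_j'$.

*Step 2: simulation by the projection.* Let $\gamma=(1+\sqrt5)/2$, and put $\theta_j=\gamma\mu_j+s_j$ and $\chi_j=\mu_j-\gamma s_j$. The last two recursions in (8) become
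$$\theta_j=\gamma^3v_j+\varepsilon_j\gamma^2\theta_{j-1},\qquad \chi_j=\gamma^{-2}(v_j+\varepsilon_j\chi_{j-1}).$$
Choose $s_0=\gamma^{-2}$. For $1\le j\le2m$, take $v_j=\gamma^{2j-3}c'_j$ and the signs from (11). Then $\theta_j=\gamma^{2j}D_j$. Condition (9) follows by induction, because $0.6<1/\gamma$ gives
$$\mu_{j-1}+s_{j-1}\le\theta_{j-1}\le v_j\quad\text{when }\varepsilon_j=-1 .$$
By (10),
$$a_1-s_1=\gamma^{-2}b_m. \tag{12}$$

*Step 3: computing the input.* The only entry of $\mathbf u$ that depends on the unknown signs is $u(s_k)$. To make this dependence negligible, extend the chain to $k=8m+10$ with $v_j=0$ and $\varepsilon_j=1$ for $j>2m$. Then $\theta_k=\gamma^{2k}|R_0|$. Since $|\chi_{2m}|\le\gamma\theta_{2m}$ and $|R_0|\le32^{m+1}<\gamma^{8m+8}$,
$$|\chi_k|\le\gamma^{16m+9-2k}<0.01 .$$
Hence $\mu_k=(\gamma\theta_k+\chi_k)/(\gamma^2+1)$ is known to within $0.01$ without evaluating the circuit.

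We can therefore compute in NC a rational vector $\mathbf u'$ with $\|\mathbf u'-\mathbf u\|\le0.1$. This needs only sums, products, quotients, and powers of numbers to $O(m)$ bits, with $\gamma$ approximated by a ratio of Fibonacci numbers. All entries of $\mathbf x$ are at most $2\gamma^{2k}32^{m+1}$, so $\delta=2^{-4k}$ is admissible in Proposition 9.

The reduction outputs $\delta\tilde{\mathbf u}'$. Projection is nonexpansive, so each block sum of its projection is within $0.1\delta$ of the corresponding entry of $\delta\mathbf x$. Since $\gamma^{-2}>0.38$, (12) shows that the answer is yes exactly when $b_m=1$. ∎

## V. Conclusion

For minor-closed classes of linear codes over a fixed finite field, exact projection has logarithmic depth if and only if some accumulator is excluded. The cut search for a single check extends to every such class, while a cycle-free chain of checks already separates the parallel complexity of projection from that of ML decoding.

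The result is a classification and does not yet give a practical decoder. The exponent in the size of our networks is very large, and we do not know whether nearly linear size is possible. The hard inputs use a number of bits proportional to the code length, so they do not rule out low-latency approximate projection at fixed precision.

## References

[1] J. Feldman, M. Wainwright, and D. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inform. Theory*, vol. 51, no. 3, 2005.

[2] S. Barman, X. Liu, S. Draper, and B. Recht, "Decomposition methods for large scale LP decoding," *IEEE Trans. Inform. Theory*, vol. 59, no. 12, 2013.

[3] X. Zhang and P. H. Siegel, "Efficient iterative LP decoding of LDPC codes with alternating direction method of multipliers," in *Proc. IEEE ISIT*, 2013.

[4] G. Zhang, R. Heusdens, and W. B. Kleijn, "Large scale LP decoding with low complexity," *IEEE Commun. Lett.*, vol. 17, no. 11, 2013.

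[5] M. Wasson and S. Draper, "Hardware based projection onto the parity polytope and probability simplex," arXiv:1605.05353.

[6] F. Gensheimer, T. Dietz, K. Kraft, S. Ruzika, and N. Wehn, "A reduced-complexity projection algorithm for ADMM-based LP decoding," arXiv:1901.03240.

[7] V. Niculae, A. Martins, M. Blondel, and C. Cardie, "SparseMAP: Differentiable sparse structured inference," arXiv:1802.04223.

[8] N. Kashyap, "On minimal tree realizations of linear codes," arXiv:0711.1383.

[9] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. SODA*, 2021.

[10] N. Kashyap, "A decomposition theory for binary linear codes," arXiv:cs/0611028.

[11] M. DeVos, O. Kwon, and S. Oum, "Branch-depth: Generalizing tree-depth of graphs," *European J. Combin.*, vol. 90, 103186, 2020.

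[12] O. Kwon, R. McCarty, S. Oum, and P. Wollan, "Obstructions for bounded shrub-depth and rank-depth," arXiv:1911.00230.

[13] J. P. Gollin, K. Hendrey, D. Mayhew, and S. Oum, "Obstructions for bounded branch-depth in matroids," *Advances in Combinatorics*, 2021, arXiv:2003.13975.

[14] R. Gomory, "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, vol. 2, 1969.

[15] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[16] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, vol. 28, no. 4, 1999.

[17] D. Helmbold and E. Mayr, "Fast scheduling algorithms on parallel computers," *Advances in Computing Research*, vol. 4, 1987.

[18] M. Flanagan, V. Skachek, E. Byrne, and M. Greferath, "Linear-programming decoding of nonbinary linear codes," *IEEE Trans. Inform. Theory*, vol. 55, no. 9, 2009.

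[19] M. Briański, D. Kráľ, and K. Pekárková, "Branch-depth is minor closure of contraction-deletion-depth," preprint, 2024.

[20] M. Kozlov, S. Tarasov, and L. Khachiyan, "Polynomial solvability of convex quadratic programming," *Soviet Math. Dokl.*, vol. 20, 1979.

[21] R. Greenlaw, H. J. Hoover, and W. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford Univ. Press, 1995.
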